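# Exact $k$-center Clustering in Time Polynomial in the Number of Perturbed Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Haghtalab and White showed that symmetric and asymmetric $k$-center can be solved in polynomial time when only one clustering can be optimal after the distances are perturbed by a factor of up to 2. We remove this promise. Let $N$ be the number of clusterings that are optimal under some such perturbation. We give a zero-error randomized algorithm that solves *every* instance exactly in expected time $\mathrm{poly}(n,N)$, without being told $N$. Nothing is assumed about the cluster sizes or about how similar the $N$ clusterings are. Under standard complexity assumptions, the factor 2 cannot be lowered, the dependence on $N$ cannot be made subpolynomial, and the $N$ clusterings cannot themselves be listed in time $\mathrm{poly}(n,N)$.

## 1 Introduction

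A town wants to place $k$ ambulance depots so that the longest drive to a house is as short as possible. This is the $k$-center problem, and one-way streets make it asymmetric. Its worst case is well understood. The best approximation ratio is 2 for symmetric distances [Gon85] and $\Theta(\log^* n)$ for asymmetric ones [Vis96, C+05].

Perturbation resilience [BiL12] looks beyond the worst case. An instance is $\alpha$-perturbation resilient ($\alpha$-PR) if stretching its distances by factors of up to $\alpha$ never changes the optimal clustering. The motivation is the thesis that clustering is hard only when the data do not determine a meaningful answer [DLS12].

Resilience tests only an extreme case of this thesis, since one point halfway between two centers destroys it. A quantitative version should apply to every input. Let $N_\alpha$ be the number of clusterings that are optimal under some $\alpha$-perturbation, so that $\alpha$-PR means $N_\alpha=1$. We ask whether the time needed to find the optimum is polynomial in the number of answers that noise can produce.

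### 1.1 Prior work

**One optimum.** Exact algorithms for center-based objectives were given under 3-PR [ABS12], $(1+\sqrt2)$-PR [BaL16] and 2-PR [AMM17]. Our starting point is the work of Balcan, Haghtalab and White [BHW]. They solved asymmetric $k$-center under 3-PR and, in the full version, under 2-PR. They also showed that no smaller factor suffices, even for symmetric distances, unless NP = RP. Chekuri and Gupta [CG18] showed that the natural LP is integral on 2-PR instances, which certifies optimality.

**Several optima.** Under $(\alpha,\epsilon)$-PR [BaL16], every perturbed optimum must be $\epsilon$-close to the original one. For $\alpha=3$ and large clusters, [BHW] find the optimum of a symmetric instance and an $\epsilon$-close clustering of an asymmetric one. A related relaxation for $k$-means and $k$-median appears in [KMZ25].

The closest model to ours is the weak stability of Makarychev, Makarychev and Vijayaraghavan [MMV14], in which the perturbed optima lie in an unknown set. Their algorithms, for cut problems, return *some* member of the set, which need not be optimal. As far as we know, no polynomial-time exact algorithm for $k$-center was known even under the promise $N_2\le2$.

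### 1.2 Our results and techniques

**Theorem 1.1.** *There is a randomized algorithm for symmetric and asymmetric $k$-center that always returns an optimal solution and runs in expected time $\mathrm{poly}(n,N_2)$ on every instance.*

The case $N_2=1$ is the setting of [BHW]. The degree of the polynomial is an absolute constant, which is large and which we have not optimized. The form of the bound is best possible.

**Theorem 1.2.** *For asymmetric $k$-center:*

1. *If $1\le\alpha<2$, expected time $\mathrm{poly}(n,N_\alpha)$ is impossible unless NP = RP.*
2. *For every fixed $\alpha$, expected time $N_\alpha^{o(1)}\mathrm{poly}(n)$ is impossible under the randomized Exponential Time Hypothesis (ETH).*
3. *Deciding whether $N_2=1$ is coNP-hard. Hence the perturbed optima cannot be listed in expected time $\mathrm{poly}(n,N_2)$ unless NP = RP.*

By part 3, the algorithm cannot work by enumerating the perturbed optima. Instead we bound each of its search spaces by encoding the members as a constant number of perturbed optima. The algorithm first guesses a few centers. It then uses an LP to sample a 2-approximation, and refines this to an exact solution by dynamic programming and inclusion–exclusion. A second use of inclusion–exclusion proves that no better solution exists.

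Several ingredients come from earlier work. Lemma 2.2 extends the truncated perturbations of [BHW]. Covering the optimal centers in place of the points is the basic step of [Vis96, Arc01], and [CG18] used the LP on resilient instances. Inclusion–exclusion over constraints that can fail together is due to Iwama [Iwa89]. Bounding such a trimmed sum by Shearer's lemma appears in [BHKK10].

## 2 Preliminaries and basic properties

An instance consists of a set $S$ of $n$ points, an integer $1\le k<n$, and a distance $d$. The distance obeys the directed triangle inequality and is positive between distinct points. Write $d(X,p)=\min_{x\in X}d(x,p)$. The *cost* of $X\subseteq S$ is $\max_p d(X,p)$, and $r^*$ is the least cost of $k$ centers. Logarithms are base 2.

**Definition 2.1.** An *$\alpha$-perturbation* is any function $d'$ with $d\le d'\le\alpha d$. As in [BHW], it need not obey the triangle inequality. An *optimal clustering* for $d'$ is a partition of $S$ obtained from $k$ distinct $d'$-optimal centers by assigning each point to a $d'$-nearest one. $N_\alpha$ is the number of partitions that are optimal for some $\alpha$-perturbation, and $N=N_2$. If $d$ is symmetric, one may restrict to symmetric $d'$.

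The following terms refer to a radius $r>0$.

- Point $u$ *covers* $v$, written $u\to v$, if $d(u,v)\le r$. The sets $\Gamma^+(u)$ and $\Gamma^-(u)$ consist of the points covered by $u$ and the points covering $u$. Both contain $u$.
- Two distinct points *conflict* if some point covers both. In particular, they conflict if one covers the other.
- A *2-cover* is a set of cost at most $2r$. Any set that covers a set of cost at most $r$ is a 2-cover.
- A *source* is a point covered by no other point. The set $S_0$ of sources lies in every set of cost at most $r$. We put $W=S\setminus S_0$.

We write $\nu_X(p)$ for the center of $X$ nearest to $p$, with ties broken by a fixed order on $S$.

**Lemma 2.2.** *Let $r=r^*$ and let $X$ be a 2-cover of size $k$. Let $\sigma:S\to X$ fix $X$, and suppose each $p\notin X$ satisfies one of the following:*

- *(a) $d(X,p)\ge r$ and $d(\sigma(p),p)\le2r$;*
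- *(b) $d(\sigma(p),p)<r$ and $d(\sigma(p),p)\le2d(X,p)$.*

*Then the partition given by $\sigma$ is optimal for some 2-perturbation.*

*Proof.* Set $d'(\sigma(p),p)=2\min\{r,d(X,p)\}$ for $p\notin X$. If $d$ is symmetric, give the reverse pair the same value. Set $d'=2d$ elsewhere. Then $d\le d'\le2d$, and $d(u,v)\ge r$ implies $d'(u,v)\ge2r$. So any $k$ centers have $d'$-cost at least $2r$. The set $X$ attains this cost, and $\sigma(p)$ is a $d'$-nearest center to $p$. ∎

We call these partitions *admissible*. There are at most $N$ of them. The choice $\sigma(p)=\nu_X(p)$ always satisfies (a) or (b), and we use it for every point whose assignment we do not specify.

We use four standard facts.

- **Shearer's lemma** [CGFS86]. Let $\mathcal F$ be a family of subsets of $\Omega$. Suppose every element of $\Omega$ lies in at least a quarter of the sets $\Omega_1,\dots,\Omega_L$. If $|\{F\cap\Omega_i:F\in\mathcal F\}|\le M$ for all $i$, then $|\mathcal F|\le M^4$.
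- **Van der Waerden's bound** [Ego81, Fal81]. A doubly stochastic $t\times t$ matrix has permanent at least $t!/t^t\ge e^{-t}$.
- **Turán's bound.** A graph with $t$ vertices and at most $3t$ edges has an independent set of size at least $t/7$.
- **Pointer graphs.** If each vertex points to at most one other vertex, the resulting graph can be 3-colored in polynomial time.

**Lemma 2.3.** *For any $r>0$, at most $n-|W|/3$ centers of cost at most $r$ can be found in polynomial time. Hence $k$-center can be solved in time $8^{n-k}\mathrm{poly}(n)$.*

*Proof.* Let each point of $W$ point to another point that covers it. Color the pointer graph on $W$ and remove its largest color class from $S$. What remains has cost at most $r$.

To solve $k$-center, try every distance as $r$. If $|W|\ge3(n-k)$, then radius $r$ is achievable as above. Otherwise try all $2^{|W|}$ supersets of $S_0$. ∎

### 2.1 A sieve

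A *sieve instance* has a set $R$ of points and a set of *candidates*, each of which *serves* some of the points. Each candidate has one of $m$ *labels* and one of $m$ *slots*. A *selection* is a set of $m$ candidates with distinct labels and distinct slots. A *solution* is a selection that serves all of $R$.

We first prune the instance. Suppose a point is served by candidates of exactly one label. Then we delete the candidates of that label that do not serve it, since they lie in no solution. We repeat this until nothing changes. Afterwards, let $R_2$ be the set of points served by candidates of at least two labels, and let
$$\mathcal U=\{U\subseteq R_2:\text{ some selection serves no point of }U\}.$$

**Lemma 2.4.** *Suppose at most $t$ slots contain candidates of more than one label. Then in time $2^t(|\mathcal U|+1)\,\mathrm{poly}(n)$ we can find a solution or determine that none exists.*

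*Proof.* If some point is served by no candidate, there is no solution. Otherwise every selection serves $R\setminus R_2$. By inclusion–exclusion, the number of solutions is then
$$\sum_{U\in\mathcal U}(-1)^{|U|}\operatorname{per}(M_U),$$
where $M_U[i,j]$ counts the candidates with label $i$ and slot $j$ that serve no point of $U$.

All but $t$ columns of $M_U$ have at most one nonzero entry. We expand along those columns and apply Ryser's formula [Rys63] to the rest, in time $2^t\mathrm{poly}(n)$. The family $\mathcal U$ is closed under subsets, and $U\in\mathcal U$ exactly when $\operatorname{per}(M_U)>0$. So we can list $\mathcal U$ by adding one point at a time.

To find a solution, go through the candidates and delete each one whose removal leaves the count positive. The same sum computes all of these counts. ∎

## 3 Finding an optimal solution

Fix an optimal set of centers $X^*$. Let $k-f$ be the least size of a 2-cover for $r=r^*$. Thus $f$ is the number of centers that a 2-approximation can spare.

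**Theorem 3.1.** *For $r=r^*$ there is a set $Z\supseteq S_0$ with $|Z\setminus S_0|\le3f$ such that, with probability at least $N^{-19}$, Algorithm 1 returns optimal centers within $\mathrm{poly}(n,N)$ steps.*

### 3.1 The algorithm

The set $Z$ will contain the optimal centers that interfere with one another. For each remaining optimal center we seek a point that covers it, called an *anchor*. We then list the ways in which the possible centers can be divided among the clusters. For the correct division, choosing one center per cluster always gives a 2-cover, and this makes the sieve fast.

**Algorithm 1.** The input is a radius $r$ and a set $Z$ of at most $k$ points.

1. **Fix $Z$.** Let $m=k-|Z|$ and $R=S\setminus\Gamma^+(Z)$. If $m=0$, return $Z$.

2. **Prune by LP.** For $Q\subseteq R$, write $y(A)=\sum_{q\in A\cap Q}y_q$ for the *weight* of $A$. Let $P(Q)$ be the set of $y\in\mathbb R^Q_{\ge0}$ satisfying
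$$y(Q)=m,\qquad y(\Gamma^-(q))\ge1,\qquad y(\Gamma^+(q))\le1\qquad(q\in Q).$$
Start with $Q=R$. While some $q\in Q$ has $y_q=0$ for all $y\in P(Q)$, or has $y(\Gamma^-(q))>1$ for some $y\in P(Q)$, delete $q$. Fail if $P(Q)$ is ever empty. Finally, by averaging, choose $y\in P(Q)$ with all coordinates positive.

3. **Sample anchors.** Call $I\subseteq Q$ *heavy* if $\{q\in Q:\Gamma^-(q)\cap Q=I\}$ has weight more than $1/2$. Draw anchors $a_1,\dots,a_m$ independently, with probabilities proportional to $y$. Take one from each heavy set and all the others from the part of $Q$ outside the heavy sets. Let $K_j$ be the set of points of $Q$ covered by $a_j$ and by no other anchor, and let $K_{\le i}=K_1\cup\dots\cup K_i$.

4. **List states.** Start with a list containing only the empty map. For $i=1,\dots,m$, extend every listed map by every *local map* on $K_i$, and keep the results that are *valid states*. Both terms are defined below.

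5. **Sieve.** For each $\tau$ in the final list, form a sieve instance on $R$ in which serving means covering. The candidates with label $j$ and slot $j$ are
$$V_j=\{x\in K_j:\Gamma^+(x)\cap K_{\le m}=\tau^{-1}(j)\}.$$
Interleave the runs of these sieves, and return $Z$ together with the first solution found.

**Local maps.** Choose $x\in K_i$ such that $Z\cup\{x\}\cup\{a_l:l\ne i\}$ is a 2-cover. Send the points of $K_i$ covered by $x$ to $i$. Send every other $q\in K_i$ to some $l\ne i$ with $d(a_l,q)\le2r$. Any map obtained in this way is a local map.

**Valid states.** Identify $[m]$ with distinct nonzero vectors in $\mathbb F_2^b$, where $2^b\le2m$. Let $\mathcal J$ list the sets $\{j:\langle j,z\rangle=1\}$ for $z\in\mathbb F_2^b$. For any $j\ne l$, a quarter of these sets contain $j$ and not $l$. A map $\tau:K_{\le i}\to[m]$ is a valid state if:

- $d(a_{\tau(q)},q)\le2r$ for all $q\in K_{\le i}$;
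- for each $j\le i$, some $x\in K_j$ has $\Gamma^+(x)\cap K_{\le i}=\tau^{-1}(j)$, and we let $x_j$ be the first such point;
- for each $J\in\mathcal J$, the set $X_J=Z\cup\{x_j:j\in J\cap[i]\}\cup\{a_l:l\notin J\cap[i]\}$ is a 2-cover.

Theorem 3.1 follows from Lemma 2.4 with $t=0$ and from five facts, one for each step. In all of them $r=r^*$, and each assumes that the previous steps succeeded.

**Fact 1.** *There is a set $Z$ with $S_0\subseteq Z\subseteq X^*$ and $|Z\setminus S_0|\le3f$ such that the other optimal centers $c_1,\dots,c_m$ lie in $R$ and no two of them conflict.*

**Fact 2.** *Step 2 keeps every $c_j$. The sets $I_j=\Gamma^-(c_j)\cap Q$ partition $Q$ into parts of weight 1, and so do the sets $O_j=\Gamma^+(c_j)\cap Q$.*

**Fact 3.** *The heavy sets are disjoint and have weight 1. With probability at least $N^{-19}$, each $I_j$ receives exactly one anchor.*

In that event, renumber the centers so that $a_j\in I_j$. Define $\tau^*(q)=j$ for $q\in O_j\cap K_{\le m}$.

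**Fact 4.** *Step 4 takes time $\mathrm{poly}(n,N)$, and its final list contains $\tau^*$.*

**Fact 5.** *The sieve instance for $\tau^*$ has a solution and has $|\mathcal U|\le N^2$.*

### 3.2 Three useful lemmas

For the rest of Section 3, $r=r^*$. The first lemma bounds the number of sets of points that can be undecided at the same time.

**Lemma 3.2.** *Let $\Omega\subseteq S$, let $\rho:\Omega\to S$, and let $\mathcal F$ be a family of subsets of $\Omega\setminus\rho(\Omega)$. Suppose that for each $U\in\mathcal F$ there is a 2-cover $X$ of size $k$ such that, for every $p\in U$:*

- *$d(X,p)\ge r$;*
- *both $\nu_X(\rho(p))$ and some other center of $X$ have distance at most $2r$ to $p$.*

*Then $|\mathcal F|\le N^2$.*

*Proof.* Form two admissible partitions with centers $X$. The first sends each $p\in U$ to $\nu_X(\rho(p))$, and the second sends it to the other center. Then $U$ is exactly the set of $p\in\Omega$ that share a cluster with $\rho(p)$ in the first partition but not in the second. So the pair of partitions determines $U$. ∎

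The second lemma shows that few centers can be covered from outside their own clusters.

**Lemma 3.3.** *Let $X$ be optimal. Let $x_1,\dots,x_t\in X$ and $u_1,\dots,u_t\notin X$ be distinct points with $u_i\to x_i$ and $\nu_X(u_i)\ne x_i$. Then $t\le6\log N$.*

*Proof.* Let $x_i$ point to $\nu_X(u_i)$. A color class gives a set $E\subseteq[t]$ with $|E|\ge t/3$ such that, for all $i\in E$, the center $\nu_X(u_i)$ lies in $X_0=X\setminus\{x_j:j\in E\}$. For $T\subseteq E$, replace $x_i$ by $u_i$ for all $i\in T$. The resulting set covers $X$, so its nearest-center partition is admissible. We show that at most $2^{|E|/2}$ sets $T$ give the same partition. This implies $N\ge2^{|E|/2}\ge2^{t/6}$.

Fix one of these partitions. Form a multigraph on its clusters, in which edge $i\in E$ joins the clusters of $x_i$ and $u_i$. If $i\notin T$, then $u_i$ prefers $\nu_X(u_i)$ to the center $x_i$, so edge $i$ is not a loop. Hence every $T$ that gives this partition contains all the loops.

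Such a $T$ orients each edge toward the cluster of the point it uses as a center. A cluster has in-degree 0 if it meets $X_0$ and in-degree 1 otherwise, regardless of $T$. Two orientations with equal in-degrees differ by reversing a union of directed cycles. Since in-degrees are at most 1, the directed cycles of one orientation are disjoint. At most $|E|/2$ of them are not loops, which gives the bound. ∎

The third lemma shows that we can afford to guess $O(f)$ points.

**Lemma 3.4.** *If $n-k\ge16(\log N+1)$, then $W$ has at most $(n+1)N^{18}$ subsets of size at most $f$.*

*Proof.* Put $\ell=n-k$. We first show that
$$\binom{\ell}{s}\le4^sN^2\qquad\text{for }1\le s\le f/2.\tag{1}$$
Fix a 2-cover $Y$ of size $k-2s$ and a disjoint set $Y'$ of size $s$. We encode an arbitrary $s$-subset $T$ of $S\setminus(Y\cup Y')$ by two admissible partitions and $2s$ bits.

*The first partition* has centers $Y\cup Y'\cup T$. A point whose distance from this set is less than $r$ goes to its nearest center. Every other point goes to a center of $Y$ within distance $2r$. Let $D_v$ be the cluster of $v\in T$, and define its core by
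$$C_v=\{u\in D_v:d(u,p)<r\text{ for all }p\in D_v\}.$$
The core contains $v$ and depends only on the set $D_v$. For $p\in C_v$, let $\lambda(p)=d(C_v\setminus\{p\},p)$. If $|C_v|\ge2$, choose $u_v\in C_v\setminus\{v\}$ with $d(u_v,v)=\lambda(v)$.

*The second partition* has as centers $Y$, $T$ and the points $u_v$, padded to size $k$ from $Y'$. Points go to their nearest center, with one exception. If $p\in C_v\setminus\{v\}$ has nearest center $v$ and $d(v,p)\ge\lambda(v)$, then it goes to $u_v$. Condition (b) allows this, because $d(u_v,p)<r$ and
$$d(u_v,p)\le\lambda(v)+d(v,p)\le2d(v,p).$$
Let $E_v$ be the cluster of $v$ in this partition. It meets $D_v$. It meets no other $D_{v'}$, since the points of $D_{v'}$ prefer $v'$ to $v$. Every $p\ne v$ in $E_v\cap C_v$ satisfies $\lambda(p)\le d(v,p)<\lambda(v)$. So $v$ is the unique maximizer of $\lambda$ on $E_v\cap C_v$.

*Decoding.* The sets $D_v$ are the clusters of the first partition that avoid $Y\cup Y'$. The second partition has $2s$ clusters that avoid $Y$, and $2s$ bits specify which of them are the sets $E_v$. These data determine $T$, which proves (1).

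If in addition $16s\le\ell$, then (1) gives $(\ell/s)^s\le(\ell/s)^{s/2}N^2$. Therefore
$$(\ell/s)^s\le N^4\qquad\text{and}\qquad2^s\le N.\tag{2}$$
By hypothesis, the second inequality fails for $s=\lfloor\ell/16\rfloor$. Hence $f/2<\lfloor\ell/16\rfloor$.

The lemma is trivial for $f\le1$. Otherwise let $s=\lfloor f/2\rfloor$, for which (2) holds. Lemma 2.3 gives $k-f\le n-|W|/3$, so $|W|\le3(\ell+f)\le6\ell$. Thus $W$ has at most $(6e\ell/s)^s\le32^sN^4\le N^9$ subsets of size at most $s$. Every set of size at most $f$ is a union of two such subsets and at most one further point. ∎

### 3.3 Proofs of Facts 1–5

*Proof of Fact 1.* Take a maximal matching of conflicting pairs in $X^*$, and let $B$ be its set of endpoints. Replacing each pair by a point that covers both gives a 2-cover, so $|B|\le2f$. Let $B'$ be the set of centers outside $B$ that are covered by $B$. Then $X^*\setminus B'$ is a 2-cover, so $|B'|\le f$.

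Put $Z=S_0\cup B\cup B'$. No two centers outside $B$ conflict, and in particular none of them covers another. So $Z$ covers no center outside $Z$. ∎

*Proof of Fact 2.* Suppose $Q$ still contains all the $c_j$. They cover $Q$, and no point covers two of them. So their indicator vector lies in $P(Q)$. For any $y\in P(Q)$, the $m$ disjoint sets $\Gamma^-(c_j)$ each have weight at least 1, and hence exactly 1. Neither deletion rule can therefore apply to a $c_j$.

At the end $y$ is positive, so the sets $I_j$ exhaust $Q$. Every vector in $P(Q)$ now gives weight exactly 1 to $\Gamma^-(q)$, for every $q\in Q$. Applied to the indicator vector, this says that the sets $O_j$ partition $Q$. Their weights under $y$ are at most 1 and sum to $m$, so all are equal to 1. ∎

*Proof of Fact 3.* A point in two distinct heavy sets would cover weight more than 1. So the heavy sets are disjoint. Each has the form $\Gamma^-(q)\cap Q$ and thus has weight 1. We claim that all but $13\log N$ of the sets $I_j$ are heavy.

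First consider the indices with $I_j\ne O_j$. The two sets have equal weight and $y$ is positive, so there is a point $u_j\in I_j\setminus O_j$. These points are distinct and lie outside $X^*$. Also $u_j\to c_j$, while $\nu_{X^*}(u_j)\ne c_j$ because $c_j$ does not cover $u_j$. By Lemma 3.3, there are at most $6\log N$ such indices.

Now let $T$ be the set of indices for which $I_j=O_j$ but $I_j$ is not heavy. For $j\in T$, call $q\in O_j$ *impure* if $\Gamma^-(q)\cap Q\ne I_j$. The impure points of $O_j$ have weight at least $1/2$. If $q$ is impure, then $\Gamma^-(q)\cap Q$ and $I_j$ are distinct sets of weight 1, so neither contains the other. This has two consequences.

- Some point $u(q)\in I_j$ does not cover $q$.
- Some point of $Q\setminus O_j$ covers $q$. That point lies in $O_{h(q)}$ for some $h(q)\ne j$, so $d(c_{h(q)},q)\le2r$.

Independently for each $j\in T$, draw an impure point $q_j\in O_j$ with probability proportional to $y$. Each point $q$ is drawn with probability at most $2y_q$. Join distinct $j,l\in T$ if $u(q_l)\to q_j$ or $h(q_l)=j$. Given $q_l$, the expected number of $j\ne l$ with $u(q_l)\to q_j$ is at most $2y(\Gamma^+(u(q_l)))\le2$. So some outcome has at most $3|T|$ edges, and therefore an independent set $T'$ of size at least $|T|/7$.

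In $X^*$, replace $c_j$ by $u(q_j)$ for all $j\in T'$. The result is a 2-cover of size $k$ that covers none of the points $q_j$ with $j\in T'$. By condition (a), each of these points may be sent either to $u(q_j)$ or to $c_{h(q_j)}$. Hence $2^{|T'|}\le N$, so $|T|\le7\log N$. This proves the claim.

Let $D_{ij}$ be the probability that anchor $i$ lies in $I_j$. The $m$ sampling distributions sum to $y$, so $D$ is doubly stochastic. The probability that each $I_j$ receives exactly one anchor is $\operatorname{per}(D)$. Each heavy $I_j$ gives an entry equal to 1. Deleting the rows and columns of these entries preserves the permanent and leaves a doubly stochastic matrix of order at most $13\log N$. Thus $\operatorname{per}(D)\ge e^{-13\log N}\ge N^{-19}$. ∎

*Proof of Fact 4.* Note that $c_j\in K_j$, and that $a_l\notin K_j$ for $l\ne j$. So all the center sets in the definitions of local maps and valid states have exactly $k$ points.

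*The map $\tau^*$ survives.* We have $a_{\tau^*(q)}\to c_{\tau^*(q)}\to q$, which gives the distance condition. The restriction of $\tau^*$ to $K_i$ is a local map, with $x=c_i$. For the restriction to $K_{\le i}$, each $x_j$ exists because $c_j$ qualifies. Moreover $x_j\to c_j$, because $c_j\in K_{\le i}$ and $\tau^*(c_j)=j$. So every $X_J$ covers $X^*$, and the restriction is valid.

*There are at most $nN$ local maps on $K_i$.* Fix $x$. The points of $K_i$ not covered by $x$ are covered by no center of $Z\cup\{x\}\cup\{a_l:l\ne i\}$. By condition (a), different ways of sending them to anchors give different admissible partitions.

*There are at most $N^4$ valid states on $K_{\le i}$.* Let
$$\Omega=\{(q,l):q\in K_j\text{ for some }j\le i,\ l\in[m]\setminus\{j\}\}.$$
A state $\tau$ is determined by the set of pairs $(q,\tau(q))$ that lie in $\Omega$. For $J\in\mathcal J$, let $\Omega_J$ consist of the pairs in $\Omega$ with $j\in J$ and $l\notin J$. Every pair lies in a quarter of these sets.

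Fix $J$ and a valid state $\tau$, and consider $q\in K_j$ with $j\in J\cap[i]$. If $\tau(q)\in J\cap[i]$, then $x_{\tau(q)}$ is the only center of $X_J$ that covers $q$, so it is the nearest one. Otherwise no center of $X_J$ covers $q$, and condition (a) lets us send $q$ to $a_{\tau(q)}$.

In the resulting admissible partition, a pair $(q,l)\in\Omega_J$ has $\tau(q)=l$ exactly when $q$ and $a_l$ share a cluster. So the valid states have at most $N$ distinct intersections with $\Omega_J$, and Shearer's lemma gives the bound. Since validity can be checked in polynomial time, the fact follows. ∎

*Proof of Fact 5.* We have $c_j\in V_j$, so $\{c_1,\dots,c_m\}$ is a solution. Every point covers itself, so $V_j\subseteq(\tau^*)^{-1}(j)$. Hence each member of $V_j$ covers all of $V_j$ and no member of any other $V_l$.

For $p\in R_2$, fix a label $j$ of a candidate serving $p$, and put $\rho(p)=c_j$. Let $U\in\mathcal U$ be missed by the selection $x_1,\dots,x_m$, where $x_j\in V_j$. The set $X=Z\cup\{x_1,\dots,x_m\}$ covers $X^*$, covers no point of $U$, and has $\nu_X(c_j)=x_j$. In particular, $U$ avoids $\rho(R_2)$. Whenever a member of $V_l$ serves $p$, we have $d(x_l,p)\le2r$. For $p\in U$, this holds for the fixed label and for at least one other. Lemma 3.2 now gives $|\mathcal U|\le N^2$. ∎

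## 4 Certifying optimality

The algorithm knows neither $N$ nor $f$, so it needs a way to tell when to stop.

**Theorem 4.1.** *There is a deterministic test that decides whether a given set $X$ of $k$ centers is optimal. If $X$ is optimal and $n-k\ge16(\log N+1)$, the test takes time $\mathrm{poly}(n,N)$.*

The idea is that a better solution would both cover $X$ and be covered by $X$. Apart from a few points that we can guess, both relations are bijections, so the sieve can search for such a solution.

In this section $r$ is the cost of $X$. We say that $u$ *strictly covers* $p$ if $d(u,p)<r$.

**Algorithm 2.**

1. Let $B$ be the set of endpoints of a maximal matching of conflicting pairs in $X$. Let $g'$ be the largest size of a subset of $X\cap W$ whose removal from $X$ leaves a 2-cover. Find $g'$ by trying subsets in order of size until all subsets of some size fail. Put $g=\max\{|B|/2,g'\}$.

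2. List all *frames*. A frame is a tuple $(Z_1,Z,A,\Lambda)$ such that:
   - $S_0\subseteq Z_1\subseteq Z$ and $|Z\setminus S_0|\le10g$;
   - $A$ and $\Lambda$ are subsets of $X\setminus(S_0\cup B)$ of size $k-|Z|$, and $Z$ strictly covers $X\setminus A$;
   - the set $B_1=X\cap\Gamma^+(Z_1)$ contains $B$, avoids $\Lambda$, and satisfies $|B_1|\ge|Z_1|$.

3. For each frame, run the following sieve, in which serving means strictly covering. The set $R$ consists of the points not strictly covered by $Z$. A candidate is a point $x\notin Z$ that has $\nu_X(x)\in\Lambda$ and strictly covers some $a\in A$. Its label is $\nu_X(x)$ and its slot is $a$. The slot is unique because no two members of $A$ conflict.

4. Declare $X$ optimal if and only if none of these sieve instances has a solution.

**Lemma 4.2.** *Algorithm 2 answers correctly on every input.*

*Proof.* A solution, together with $Z$, gives $k$ centers of cost less than $r$. Conversely, let $X'$ be a set of $k$ centers of cost less than $r$. We build a frame that has a solution.

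For each $a\in X$, choose $\delta(a)\in X'$ that strictly covers $a$. The map $\delta$ fixes $S_0$ and is injective on $X\setminus B$. Put $Z_1=\delta(S_0\cup B)$. Then $B_1\supseteq S_0\cup B$, so $|B_1|\ge|Z_1|$. Each point of $\delta(B)$ covers at most one member of $X\setminus B$, and a source outside $B$ covers no member of $X\setminus B$ except itself. Hence $|B_1\setminus S_0|\le2|B|\le4g$.

Call $\nu_X(x)$ the label of $x\in X'$. The set of labels contains $S_0$ and covers $X'$, so it is a 2-cover. It therefore has at least $k-g$ members. Let $Z$ be the union of the following sets:

- $Z_1$, which has at most $2g$ points outside $S_0$;
- $X'\setminus\delta(X\setminus B)$, which has $|B|\le2g$ points;
- the members of $X'$ that share their label with another member, of which there are at most $2g$;
- the remaining members of $X'$ with a label in $B_1$. Their labels are distinct and are not sources, so there are at most $4g$ of them.

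Thus $|Z\setminus S_0|\le10g$. Put $\Lambda=\nu_X(X'\setminus Z)$ and $A=\{a\in X\setminus B:\delta(a)\notin Z\}$. Both sets are in bijection with $X'\setminus Z$, and $\delta$ maps $X\setminus A$ into $Z$. So we have a frame, and $X'\setminus Z$ is a solution for it. ∎

**Lemma 4.3.** *If $X$ is optimal, then the sieve instance of every frame has $t\le6\log N$ and $|\mathcal U|\le N^{10}$.*

*Proof.* Now $r=r^*$. A slot $a$ with more than one label has a candidate $x\to a$ with $\nu_X(x)\ne a$. This $x$ is not in $X$, since otherwise $x\in\Lambda$ would conflict with $a$, although both lie outside $B$. Different slots give different candidates. So Lemma 3.3 gives the bound on $t$.

For $U\in\mathcal U$, let $Y$ be the union of $Z$ and a selection that misses $U$. Then $|Y|=k$, and $d(Y,p)\ge r$ for all $p\in U$. Also $Y$ strictly covers $X$. So $Y$ is a 2-cover, and $U\cap X=\emptyset$. We split $R_2$ into two parts.

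*First part.* Let $\Omega'$ be the set of $p\in R_2$ that are covered by some $a\in X\setminus B_1$ and by a second center $a'\in X$. Fix such a pair for each $p$, and put $\rho(p)=a$. Then $\nu_Y(a)\to a\to p$.

Some other member of $Y$ covers $a'$. If $a'\notin B_1$, we take $\nu_Y(a')$, which differs from $\nu_Y(a)$ because $a$ and $a'$ do not conflict. If $a'\in B_1$, we take a member of $Z_1$ that covers $a'$, and this point does not cover $a$. By Lemma 3.2, there are at most $N^2$ sets $U\cap\Omega'$.

*Second part.* Let $\Omega''=R_2\setminus\Omega'$. Each $p\in\Omega''$ is covered by at most one member of $X\setminus B_1$, which we call $a(p)$ if it exists. Since $p\in R_2$, some candidate serving $p$ has a label other than $a(p)$. Let $\rho(p)\in\Lambda$ be that label, so that $d(\rho(p),p)\le2r$.

For $J\subseteq X\setminus B_1$, let $\Omega_J$ be the set of $p\in\Omega''$ such that $\rho(p)\notin J$ and such that $a(p)\in J$ if $a(p)$ exists. Each $p$ lies in at least a quarter of these sets. The set
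$$Z_1\cup\nu_Y(J)\cup\bigl(X\setminus(B_1\cup J)\bigr)$$
covers $X$. It has at most $k$ points, because $|Z_1|\le|B_1|$. Pad it with points of $Y$ to obtain a 2-cover $Y_J$ of size $k$.

Let $p\in U\cap\Omega_J$. All centers of $X$ that cover $p$ lie in $B_1\cup J$. Hence $d(Y_J,p)\ge r$, and some member of $Z_1\cup\nu_Y(J)$ has distance at most $2r$ to $p$. The point $\rho(p)$ is a different center of $Y_J$. Indeed, it is not in $Z_1$ because it lies in $X\setminus B_1$, and it is not in $\nu_Y(J)$ because it covers no member of $J$.

By Lemma 3.2, there are at most $N^2$ sets $U\cap\Omega_J$ for each $J$. Shearer's lemma then bounds the number of sets $U\cap\Omega''$ by $N^8$. Together with the first part, this gives $|\mathcal U|\le N^{10}$. ∎

*Proof of Theorem 4.1.* Correctness is Lemma 4.2. Suppose $X$ is optimal. Then $g'\le f$ by definition, and $|B|\le2f$ as in the proof of Fact 1. Step 1 therefore examines only subsets of $W$ of size at most $f+1$.

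A frame is determined by the intersections of $Z_1$, $Z$, $X\setminus A$ and $X\setminus\Lambda$ with $W$. Each of these has size at most $10f$, and so is a union of ten sets of size at most $f$. By Lemma 3.4, Steps 1 and 2 take time $\mathrm{poly}(n,N)$. By Lemmas 4.3 and 2.4, so does Step 3. ∎

*Proof of Theorem 1.1.* Let $C$ be a sufficiently large absolute constant. Maintain the best set $X$ of $k$ centers seen so far, starting from an arbitrary one. For $M=2,4,8,\dots$, run the following round.

1. If $n-k<16(\log M+1)$, solve the instance by Lemma 2.3 and stop.
2. For each positive distance $r$, list the sets $Z\supseteq S_0$ with $|Z|\le k$ in order of size, keeping at most the first $(n+1)^3M^{54}$. Run Algorithm 1 on each of them $M^{20}$ times, cutting off every run after $(nM)^C$ steps.
3. Run Algorithm 2 on $X$ for at most $(nM)^C$ steps. If it declares $X$ optimal, return $X$.

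We count a draw from an explicit rational distribution as one step. Rejection sampling implements it in expected polynomial time.

Any output is optimal, and round $M$ takes time $\mathrm{poly}(n,M)$. Consider a round with $M\ge N$ that does not stop at its first step. Then Lemma 3.4 applies, so the set $Z$ of Theorem 3.1 is tried with $r=r^*$. An optimal set is found except with probability $(1-M^{-19})^{M^{20}}\le e^{-M}$. By Theorem 4.1, the round then returns it.

A round with $M\ge2N$ is therefore reached with probability at most $e^{-M/2}$. Summing over the rounds gives expected time $\mathrm{poly}(n,N)$. ∎

## 5 Lower bounds

*Proof of Theorem 1.2.* Part 1 follows from the hardness theorem of [BHW], whose instances have $N_\alpha=1$. For the other parts, take a 3-CNF formula with $v$ variables and $h\ge1$ clauses. In each construction, $d$ is the shortest-path distance in a weighted digraph, truncated at a stated value. Truncation preserves the triangle inequality.

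*Part 2.* Create a point for each literal and each clause. Add arcs of length 1 from each literal to its negation and to the clauses containing it. Truncate at $2\alpha+1$, and set $k=v$. Then $r^*\le2$, and $r^*=1$ exactly when the formula is satisfiable.

Under any $\alpha$-perturbation, the optimal cost is at most $2\alpha$. So an optimal clustering has one center in each pair of opposite literals, keeps each pair together, and puts each clause with one of its variables. Thus $N_\alpha\le3^h$. Expected time $N_\alpha^{o(1)}\mathrm{poly}(n)$ would give a randomized $2^{o(h)}$-time algorithm for 3-SAT. By the sparsification lemma [IPZ01], this contradicts randomized ETH.

*Part 3.* For each variable $j$, create a group consisting of its two literals and a point $c_j$. Add one more group $\{c_0,e\}$, and a point for each clause. The arcs are:

- length 1 from $c_j$ to its two literals, and from $c_0$ to $e$;
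- length 2 from each literal to its $c_j$, to its negation and to its clauses, and from $e$ to $c_0$;
- length $1/2$ from $c_0$ to every clause.

Truncate at 5, and set $k=v+1$. Any $k$ centers of cost at most 2 contain exactly one point from each group. Hence $r^*=1$, attained by $c_0,\dots,c_v$. Centers that are optimal under a 2-perturbation have $d$-cost at most 2, and their clustering keeps each group together.

If $c_0$ is one of these centers, then every clause joins it, so the partition is always the same. If $e$ is one of them, then the literals among the centers must satisfy every clause. Conversely, a satisfying assignment together with $e$ is a 2-cover. Its nearest-center partition is admissible and separates the clauses from $c_0$. So $N_2=1$ exactly when the formula is unsatisfiable.

A listing algorithm, cut off at three times its expected time bound for $N_2=1$, would therefore put SAT in BPP. This implies NP = RP. ∎

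## 6 Conclusion

The tractability of 2-PR instances is the first case of a bound that holds on all inputs. Symmetric and asymmetric $k$-center can be hard only when noise of factor 2 can produce superpolynomially many different optimal clusterings. Despite their different approximation ratios, the two problems have the same threshold for this bound.

**Open questions.**

- Can the algorithm be made deterministic? Only the choice of anchors is random.
- Does the theorem hold if only perturbations that obey the triangle inequality are counted? This is known when there is a single perturbed optimum [AMM17, BHW, CG18].
- Does the same bound hold for $k$-median and $k$-means?
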